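\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{A Short Proof of the Optimality of Deterministic Two-Item Mechanisms for Nondecreasing Densities with a High Minimum Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A seller offers two items to one additive buyer. The valuations are independent, with positive, nondecreasing, continuously differentiable densities on intervals $[c_i,c_i+b_i]$. Thirumulanathan (2026) gave explicit thresholds under which individual sale is optimal when one $c_i$ is low and the other is high, and bundle sale is optimal when both are high. We give a short proof of this theorem, with the same thresholds, using only convexity and one-variable integration by parts. It needs no duality theorem, no stochastic dominance of measures, and no earlier result on bundling.

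For the same class of densities, the argument has two further consequences. When $c_1$ is low, meaning that its virtual valuation is negative, we find the exact threshold on $c_2$ from which it is optimal to sell item $1$ at its monopoly price and item $2$ at $c_2$. With three items, when $c_1$ and $c_2$ are low in this sense and $c_3$ is large enough, it is optimal to sell item $3$ separately at $c_3$, as Thirumulanathan conjectured.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a seller who has two items and knows only the distribution of a buyer's valuations for them. With a single item, a posted price would maximize her expected revenue \citep{Myerson81}. With two, she may need lotteries, and even infinitely many of them \citep{DDT17}. To prove that a simple price list is optimal, one must therefore rule out a large class of competitors.

\citet{Thiru26} did this for independent valuations whose densities $f_i$ are positive, nondecreasing and continuously differentiable on $[c_i,c_i+b_i]$. Call $c_i$ \emph{low} if $c_if_i(c_i)<1$. The main theorem of that paper says that if one minimum valuation is low and the other is beyond an explicit threshold, then individual sale is optimal. If neither is low, then bundle sale is optimal. We restate it as Theorem~\ref{thm:main} and prove it from the definitions. The whole proof is Appendix~A.

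Under the same assumptions on the densities, the proof also answers two questions left open in that paper. Theorem~\ref{thm:exact} gives, for low $c_1$, the exact threshold on $c_2$ for the individual sale in Theorem~\ref{thm:main}(a). Theorem~\ref{thm:three} shows that when $c_1$ and $c_2$ are low, a third item with a large enough minimum valuation is optimally sold on its own at that valuation. Neither result is needed for Theorem~\ref{thm:main}.

\subsection{Method}
For individual sale, we fix the valuation $y$ of item $2$ and subtract $y-c_2$ from the buyer's utility. What remains is the utility function of an incentive compatible mechanism for item $1$, which may be negative. It can be negative only to the extent that the seller withholds item $2$ from some types, and this costs her at least $c_2f_2(c_2)$ per unit. So we obtain a one-item problem in which the participation constraint is replaced by a fine. Writing an allocation rule as a mixture of posted prices bounds this problem by the maximum of one explicit function $H$ of the price. The thresholds ensure that $H$ is convex on an initial interval and at most the monopoly revenue at its two ends and beyond.

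For bundle sale, we take an arbitrary mechanism and read off a bundle price from its utility at two corners of the support. The difference between the two utility functions has a positive part and a negative part. Removing either part can only raise the revenue.

\subsection{Prior Work}
The proof in \citet{Thiru26} treats individual sale through the optimal menu theorem of \citet{DDT17}, which rests on their strong duality theorem. It verifies a dominance condition for a signed measure on each of two planar regions. Bundle sale is deduced there from Proposition~3 of \citet{MHJ15}, to whom that part of the statement is due. The uniform case was solved earlier, by \citet{Pavlov11a} on squares and by \citet{TSN19} on all rectangles. Other exact solutions include those of \citet{MV06} and \citet{GK18} and, for any number of items uniform on $[0,1]$, that of \citet{BC26}. \citet{Mikami26} studies when individual sale is optimal for finitely supported valuations.

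Several of our ingredients are known. Fixing one valuation to obtain a one-item mechanism is the device used by \citet{HN17} and \citet{HR19} for approximation bounds. The reduction of a linear one-item problem to posted prices goes back to \citet{Myerson81} and \citet{RZ83}. The thresholds, and the quantile $s$ in the proof of Lemma~\ref{lem:one}, come from \citet{Thiru26}. One half of Lemma~\ref{lem:bundle} uses the fact that the seller gains by lowering utility while keeping it fixed on the upper boundary. This comes from the integration by parts in \citet{MM88} and \citet{MV06}, and is exploited by \citet{Pavlov11b}. Our contribution is the reduction to a fine in Lemma~\ref{lem:slice} and the direct comparison in Lemma~\ref{lem:bundle}. We have not compared the latter line by line with the proof in \citet{MHJ15}, and the two may share ingredients.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} presents the two-item results, Section~\ref{sec:three} treats three items, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

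\section{Preliminaries}\label{sec:prelim}
There are $n$ items, with $n=2$ unless stated otherwise. The following assumptions hold throughout. For each $i$, let $g_i$ be a strictly positive, nondecreasing, continuously differentiable probability density on $[0,b_i]$. Let $c_i\geq0$ and $d_i=c_i+b_i$. The valuations $z_i$ are independent, with densities $f_i(z_i)=g_i(z_i-c_i)$ on $[c_i,d_i]$ and distribution functions $F_i$. Put $D=\prod_i[c_i,d_i]$ and $a_i=c_ig_i(0)$. Then
\begin{equation}\label{eqn:mono}
  z_if_i(z_i)\ \text{ is strictly increasing on $[c_i,d_i]$, and equals $a_i$ at $c_i$.}
\end{equation}
We write $k^+=\max(k,0)$ and $k^-=\max(-k,0)$.

A mechanism consists of an allocation $q:D\to[0,1]^n$ and a payment $t:D\to\mathbb{R}_+$. A truthful buyer has utility $u(z)=z\cdot q(z)-t(z)$.
\begin{definition}
A mechanism is \emph{incentive compatible} (IC) if $u(z')\geq u(z)+q(z)\cdot(z'-z)$ for all $z,z'\in D$, and \emph{individually rational} (IR) if $u\geq0$. It is \emph{optimal} if it maximizes $\E[t]$ among IC and IR mechanisms.
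\end{definition}

IC says exactly that $u$ is convex with subgradient $q(z)$ at every $z$. Hence $u$ is Lipschitz, $\nabla u=q$ almost everywhere, and on each line parallel to the $i$th axis $u$ is an indefinite integral of $q_i$. The revenue is therefore $\E[t]=\Rev(u)$, where
$$
  \Rev(k)=\E[z\cdot\nabla k(z)-k(z)].
$$
The functional $\Rev$ is linear. We apply it to arbitrary Lipschitz functions $k$, including functions of only some of the coordinates.

\section{Main Results}\label{sec:main}
For two items we write $(x,y)$ in place of $(z_1,z_2)$.

\subsection{Optimal Mechanisms in the Two-Item Setting}
We first recall the thresholds. Suppose that $a_1<1$. Let $\pi(r)=r(1-F_1(r))$ be the revenue from the price $r\in[c_1,d_1]$ for item $1$. We have $\pi''=-2f_1-rf_1'<0$ and $\pi'(c_1)=1-a_1>0>\pi'(d_1)$. So $\pi$ attains its maximum $R_1$ at a unique point $p_1\in(c_1,d_1)$, the monopoly price.

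Moreover $c_1=\pi(c_1)<R_1\leq\E[x]$, the last step by Markov's inequality. The conditional mean $\E[x\mid x\leq s]$ increases continuously and strictly from $c_1$ to $\E[x]$ as $s$ runs over $(c_1,d_1]$. So there is a unique $\sigma$ with $\E[x\mid x\leq\sigma]=R_1$. Define
\begin{gather*}
  c_2^{th_1}=\frac{1}{g_2(0)F_1(p_1)},\qquad
  c_2^{th_2}=\frac{1}{g_2(0)}\left(2+\max_{r\in[c_1,p_1]}\frac{rf_1'(r)}{f_1(r)}\right),\\
  c_2^{th_3}=\frac{1}{g_2(0)F_1(\sigma)},\qquad
  c_2^*(c_1)=\max\left(c_2^{th_1},c_2^{th_2},c_2^{th_3}\right).
\end{gather*}
These are the thresholds of \citet{Thiru26}, where $p_1$ is written $\tilde{\phi}_1^{-1}(0)$ with $\tilde{\phi}_1=-\pi'$, and $\sigma$ is the truncation point $c_1+t(c_2^{th_3})$. When $a_2<1$, define $p_2$ and $c_1^*(c_2)$ by exchanging the items.

\begin{theorem}[{\citealp[Theorem~4]{Thiru26}}]\label{thm:main}
Let the two valuations be independent, with $g_1,g_2$ strictly positive, nondecreasing and continuously differentiable.
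\begin{enumerate}
 \item[(a)] If $c_1<1/g_1(0)$ and $c_2\geq c_2^*(c_1)$, then posting the price $p_1$ for item $1$ and the price $c_2$ for item $2$ is optimal.
 \item[(b)] If $c_2<1/g_2(0)$ and $c_1\geq c_1^*(c_2)$, then posting the price $c_1$ for item $1$ and the price $p_2$ for item $2$ is optimal.
 \item[(c)] If $c_1\geq1/g_1(0)$ and $c_2\geq1/g_2(0)$, then offering only the bundle is optimal, at a price $P$ with $0<P-c_1-c_2<\min(b_1,b_2)$.
\end{enumerate}
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.7,font=\footnotesize]
\draw[thick] (0,0) rectangle (4,4);
\draw[thick] (2,0)--(2,4);
\node at (1,2) {$(0,1)$};
\node at (3,2) {$(1,1)$};
\node at (2,-0.6) {(a)};
\draw[thick] (5.5,0) rectangle (9.5,4);
\draw[thick] (5.5,2)--(9.5,2);
\node at (7.5,1) {$(1,0)$};
\node at (7.5,3) {$(1,1)$};
\node at (7.5,-0.6) {(b)};
\draw[thick] (11,0) rectangle (15,4);
\draw[thick] (11,2.7)--(13.7,0);
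\node at (11.85,0.7) {$(0,0)$};
\node at (13.6,2.6) {$(1,1)$};
\node at (13,-0.6) {(c)};
\end{tikzpicture}
\caption{The allocation $q$ on $D$ in the three parts of Theorem~\ref{thm:main}.}\label{fig:structure}
\end{figure}

Figure~\ref{fig:structure} shows the three allocations. The proof uses three lemmas. The first removes the last item at the cost of replacing IR by a fine. We state it for $n$ items, since the proof is the same. Let $\W$ be the set of convex functions of $(z_1,\ldots,z_{n-1})$ that have a subgradient in $[0,1]^{n-1}$ at every point. They are allowed to be negative.

\begin{lemma}\label{lem:slice}
Every IC and IR mechanism satisfies
$$
  \E[t]\leq c_n+\sup_{w\in\W}\left\{\Rev(w)-a_n\E[w^-]\right\}.
$$
\end{lemma}

The second lemma bounds this supremum when one item remains.

\begin{lemma}\label{lem:one}
Let $n=2$ and $a_2\geq1$. For $r\in[c_1,d_1]$, put
$$
  H(r)=\pi(r)+\int_r^{d_1}\left(1-a_2F_1(x)\right)^+dx.
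$$
Then $\Rev(w)-a_2\E[w^-]\leq\max H$ for every $w\in\W$.
\end{lemma}

Part (a) follows by checking that $\max H=R_1$, and part (b) is symmetric. Part (c) follows from the third lemma.

\begin{lemma}\label{lem:bundle}
Let $n=2$ and $a_1,a_2\geq1$. An IC and IR mechanism with utility $u$ earns no more than the sale of the bundle at the price
$$
  P=\min\left\{c_1+d_2-u(c_1,d_2),\ d_1+c_2-u(d_1,c_2)\right\}.
$$
\end{lemma}

The three lemmas and Theorem~\ref{thm:main} are proved in Appendix~A.

\subsection{Examples}
We compute $H$ for two families treated by \citet{Thiru26}. In both, $s$ denotes the solution of $a_2F_1(s)=1$, so that $H=\pi$ on $[s,d_1]$.

\begin{example}
Let both valuations be uniform, with $c_1<b_1$. Then $a_2=c_2/b_2$ and $R_1=(c_1+b_1)^2/(4b_1)$. For $a_2\geq1$ we have $H(c_1)=c_1+b_1/(2a_2)$, and $H''=(a_2-2)/b_1$ on $[c_1,s]$. The inequality $H(c_1)\leq R_1$ reads $c_2\geq2b_2b_1^2/(b_1-c_1)^2$. It implies $a_2\geq2$, and so $\max H=R_1$ by convexity. This is the threshold of \citet{TSN19}.
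\end{example}

\begin{example}\label{eg:lin}
Let $g_1(x)=(1+x)/4$ on $[0,2]$, let $g_2(y)=2(2+y)/5$ on $[0,1]$, and let $c_1=0$. Here $c_2^*(0)\approx3.154$, and \citet{Thiru26} shows separately that $c_2\geq3$ suffices. Suppose only that $c_2\geq c_2^{th_1}=45/(10+\sqrt{28})\approx2.943$. Then $a_2>2$ and $s\leq p_1$. On $[0,s]$,
$$
  H'(r)=\frac{r}{8}\left[(a_2-3)r+2(a_2-2)\right].
$$
The bracket is affine in $r$ and positive at $0$. It is nonnegative at $s$ because $H'(s)=\pi'(s)\geq0$. So $H$ increases on $[0,s]$ and $\max H=R_1$. By Lemmas~\ref{lem:slice} and~\ref{lem:one}, individual sale is optimal.
\end{example}

\subsection{Individual Sale as the Optimal Mechanism}
The criterion $\max H=R_1$ is also necessary. This yields the exact threshold that \citet[Section~3.4]{Thiru26} asks for.

\begin{theorem}\label{thm:exact}
Let the valuations be as in Theorem~\ref{thm:main}, with $c_1<1/g_1(0)$. Posting the prices $p_1$ and $c_2$ is optimal if and only if
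\begin{equation}\label{eqn:exact}
  c_2\geq\frac{1}{g_2(0)}\ \sup_{c_1\leq r<\ell\leq p_1}\frac{\ell-r+\pi(r)-R_1}{\int_r^\ell F_1(x)\,dx}.
\end{equation}
The right side lies between $c_2^{th_1}$ and $c_2^*(c_1)$.
\end{theorem}

The proof is in Appendix~C. In particular, the value $45/(10+\sqrt{28})$ in Example~\ref{eg:lin} cannot be lowered.

\subsection{Discussion}
\emph{The role of the thresholds.} Each threshold has one job. The first places $s$ at or below the monopoly price. The second makes $H$ convex on $[c_1,s]$. The third gives $H(c_1)\leq R_1$. No two-dimensional computation involves them.

\emph{The role of convexity.} Convexity of the utility function is needed only in Lemma~\ref{lem:one}, where it makes the allocation of item $1$ monotone in $x$. The inequalities behind Lemmas~\ref{lem:slice} and~\ref{lem:bundle} use only that $u\geq0$ and that its partial derivatives lie in $[0,1]$.

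\section{Extension to Three-Item Setting}\label{sec:three}
\citet{Thiru26} conjectures that if $c_1$ and $c_2$ are low and $c_3$ is high, then item $3$ should be sold separately at $c_3$. The conjecture does not quantify ``low''. We give the word the meaning it has in the two-item theorem. Let $R_{12}$ denote the optimal revenue from items $1$ and $2$ alone.

\begin{theorem}\label{thm:three}
Let the three valuations be independent, with $g_1,g_2,g_3$ strictly positive, nondecreasing and continuously differentiable. Suppose that $c_1<1/g_1(0)$ and $c_2<1/g_2(0)$. There is a finite $K$, depending only on $f_1$ and $f_2$, such that the optimal revenue is $c_3+R_{12}$ whenever $c_3\geq K/g_3(0)$. It is then optimal to post the price $c_3$ for item $3$ and to sell the other two items by any optimal two-item mechanism. If $c_1=c_2=0$, one may take $K$ equal to
$$
  C=3+\max_{z_1}\frac{z_1f_1'(z_1)}{f_1(z_1)}+\max_{z_2}\frac{z_2f_2'(z_2)}{f_2(z_2)}.
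$$
\end{theorem}

The proof, in Appendix~B, again starts from Lemma~\ref{lem:slice}. For the uniform distribution on $[0,1]^2\times[c_3,c_3+1]$ we have $C=3$. Together with the two-item solution of \citet{MV06}, this recovers Theorem~8 of \citet{Thiru26}, with the same bound $c_3\geq3$.

\section{Conclusion}\label{sec:conclusion}
For independent valuations with positive, nondecreasing, continuously differentiable densities, Theorem~\ref{thm:main} follows from two direct revenue comparisons. The comparison for individual sale also gives the exact two-item threshold and the reduction from three items to two. The constant $K$ in that reduction is crude unless $c_1=c_2=0$, and we have not determined its best value.

\section*{APPENDIX}
\section*{A. Proof of the Main Theorem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:slice}]
Write $z=(x,y)$ with $y=z_n$, and put $w_y(x)=u(x,y)-(y-c_n)$. Then $w_y\in\W$ for each $y$. The identity $t=z\cdot q-u$ becomes
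\begin{equation}\label{eqn:split}
  t=c_n+\left[x\cdot\nabla w_y(x)-w_y(x)\right]-y(1-q_n)\quad\text{almost everywhere.}
\end{equation}
By IR and $q_n\leq1$,
$$
  -w_y(x)=\int_{c_n}^y(1-q_n(x,\zeta))\,d\zeta-u(x,c_n)\leq\int_{c_n}^{d_n}(1-q_n(x,\zeta))\,d\zeta.
$$
The right side is nonnegative, so it also bounds $w_y^-(x)$. Since $a_n\leq\zeta f_n(\zeta)$ by \eqref{eqn:mono},
\begin{equation}\label{eqn:fine}
  a_nw_y^-(x)\leq\int_{c_n}^{d_n}\zeta\,(1-q_n(x,\zeta))\,f_n(\zeta)\,d\zeta.
\end{equation}
Taking expectations gives $a_n\E[w_y^-(x)]\leq\E[y(1-q_n)]$. By \eqref{eqn:split} and independence, $\E[t]-c_n$ is therefore at most the average over $y$ of $\Rev(w_y)-a_n\E_x[w_y^-]$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:one}]
Let $s$ solve $a_2F_1(s)=1$. Since $-w^-\leq w\,\mathbf{1}\{x\leq s\}$, we have $-a_2\E[w^-]\leq\E[w\mid x\leq s]$. Conditioned on $x\leq s$, the valuation has tail function $(1-a_2F_1)^+$. Integration by parts gives
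$$
  \E[w]=w(c_1)+\int_{c_1}^{d_1}(1-F_1)\,w',\qquad
  \E[w\mid x\leq s]=w(c_1)+\int_{c_1}^{d_1}(1-a_2F_1)^+w'.
$$
The terms $w(c_1)$ cancel, and we get
$$
  \Rev(w)-a_2\E[w^-]\leq\int_{c_1}^{d_1}\left[xf_1-(1-F_1)+(1-a_2F_1)^+\right]w'=-\int_{c_1}^{d_1}H'w'.
$$
The function $w'$ is nondecreasing with values in $[0,1]$. So for $\theta\in(0,1)$ the set $\{w'>\theta\}$ is an interval $(r_\theta,d_1)$, up to a null set. By Fubini's theorem and $H(d_1)=0$, the last expression equals $\int_0^1H(r_\theta)\,d\theta\leq\max H$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:bundle}]
Let $m(x,y)=x+y-u(x,y)$. It is nondecreasing in each coordinate because $q_i\leq1$, and $m\leq x+y$ by IR. By symmetry we may assume that $P=m(c_1,d_2)\leq m(d_1,c_2)$. Then $m\leq P$ on the left edge of $D$, and $m\geq P$ on the top and right edges. The bundle sale has utility $u_P=(x+y-P)^+$, and $u-u_P=A-B$, where
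$$
  A=\min(x+y,P)-\min(m,P),\qquad B=(m-P)^+.
$$

The function $A$ is nonnegative and vanishes on the top and right edges. For each $y$, integration by parts and \eqref{eqn:mono} give
$$
  \int_{c_1}^{d_1}xf_1\,\partial_xA\,dx=-a_1A(c_1,y)-\int_{c_1}^{d_1}(xf_1)'A\,dx\leq0.
$$
So $\E[x\,\partial_xA]\leq0$, and likewise $\E[y\,\partial_yA]\leq0$. Hence $\Rev(A)\leq-\E[A]\leq0$.

The function $B$ is nondecreasing in each coordinate and vanishes on the left edge. Since $xf_1(x)\geq a_1\geq1$, for each $y$ we have
\begin{equation}\label{eqn:B}
  \E_x[B(x,y)]\leq B(d_1,y)=\int_{c_1}^{d_1}\partial_xB\,dx\leq\int_{c_1}^{d_1}xf_1\,\partial_xB\,dx.
\end{equation}
So $\E[B]\leq\E[x\,\partial_xB]$. As $y\,\partial_yB\geq0$, we get $\Rev(B)\geq0$.

Therefore $\Rev(u)=\Rev(u_P)+\Rev(A)-\Rev(B)\leq\Rev(u_P)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
(a) The prices $p_1$ and $c_2$ earn $R_1+c_2$. The bound $c_2\geq c_2^{th_1}$ says that $a_2F_1(p_1)\geq1$. So $a_2\geq1$, and the solution of $a_2F_1(s)=1$ satisfies $s\leq p_1$. By Lemmas~\ref{lem:slice} and~\ref{lem:one}, it suffices to show that $H\leq R_1$.

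On $[s,d_1]$ we have $H=\pi\leq R_1$. On $[c_1,s]$ we have
$$
  H''(r)=(a_2-2)f_1(r)-rf_1'(r)\geq0,
$$
because $c_2\geq c_2^{th_2}$. So only the endpoint $c_1$ remains to be checked. The bound $c_2\geq c_2^{th_3}$ says that $s\leq\sigma$, and hence
$$
  H(c_1)=c_1+\int_{c_1}^{d_1}(1-a_2F_1)^+=\E[x\mid x\leq s]\leq\E[x\mid x\leq\sigma]=R_1.
$$

(b) Exchange the items.

(c) The bundle revenue $\beta(P)=P\Pr(x+y\geq P)$ is continuous and vanishes for large $P$. By Lemma~\ref{lem:bundle}, a price that maximizes it gives an optimal mechanism.

It remains to locate such a price. Say $b_1\leq b_2$. The price in Lemma~\ref{lem:bundle} is at most $d_1+c_2$, and $\beta(P)=P$ for $P\leq c_1+c_2$. So it is enough to maximize $\beta$ on $[c_1+c_2,\,d_1+c_2]$. On this interval,
$$
  \beta'(P)=\Pr(x+y\geq P)-\int_{c_1}^{P-c_2}Pf_2(P-x)f_1(x)\,dx.
$$
At the left end this equals $1$. At the right end it is negative, since the probability is below $1$ and $Pf_2\geq a_2\geq1$. So the maximum is attained in the interior.
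\end{proof}

\begin{remark}
The equality cases show that every optimal mechanism has the stated form almost everywhere. In (a), equality in \eqref{eqn:fine} forces $q_2=1$ almost everywhere, by \eqref{eqn:mono}. The revenue is then $c_2-u(c_1,c_2)-\int\pi'(x)q_1(x,c_2)\,dx$. This equals $c_2+R_1$ only if $u(c_1,c_2)=0$ and $q_1=\mathbf{1}\{x>p_1\}$ almost everywhere. In (c), $\Rev(A)=0$ forces $A=0$, and equality in \eqref{eqn:B} forces $B=0$. Thus $u=u_P$.
\end{remark}

\section*{B. Proof for the Three-Item Setting}

\begin{proof}[\bf Proof of Theorem~\ref{thm:three}]
Selling item $3$ at $c_3$ adds $c_3$ to the revenue of any two-item mechanism. By Lemma~\ref{lem:slice}, it therefore suffices to find $K$ such that
\begin{equation}\label{eqn:goal}
  \Rev(w)\leq R_{12}+K\,\E[w^-]\quad\text{for all }w\in\W.
\end{equation}
In this proof $z=(z_1,z_2)$ and $c=(c_1,c_2)$. We use two facts.

First, if $v\in\W$ and $v(c)=0$, then $\Rev(v)\leq R_{12}$. Indeed $v\geq0$, and a subgradient $q(z)\in[0,1]^2$ with the payment $z\cdot q(z)-v(z)\geq c\cdot q(z)\geq0$ defines an IC and IR mechanism.

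Second, let $k\geq0$ be Lipschitz. Integrating by parts in each coordinate and dropping the nonpositive terms from the top and right edges gives
\begin{equation}\label{eqn:parts}
  -\Rev(k)\leq C\,\E[k]+a_1\E[k(c_1,z_2)]+a_2\E[k(z_1,c_2)].
\end{equation}

Now let $w\in\W$, $\delta=-w(c)$ and $v=w+\delta$. The first fact gives
\begin{equation}\label{eqn:delta}
  \Rev(w)=\Rev(v)+\delta\leq R_{12}+\delta,
\end{equation}
so we may assume that $\delta>0$. For $\lambda>0$ put $k=(\lambda-v)^+$. Then $w=(v-\lambda)^+-k+(\lambda-\delta)$. The first fact also applies to $(v-\lambda)^+$, so
\begin{equation}\label{eqn:lambda}
  \Rev(w)\leq R_{12}-\Rev(k)-(\lambda-\delta).
\end{equation}
If $c_1=c_2=0$, take $\lambda=\delta$. Then $k=w^-$ and $a_1=a_2=0$, so \eqref{eqn:parts} and \eqref{eqn:lambda} give \eqref{eqn:goal} with $K=C$.

In general, put $\eta=(1-\max(a_1,a_2))/2>0$ and $\lambda=\delta/\eta$. Define $\xi_i$ by $F_i(\xi_i)=\eta/(C+1)$. Suppose that $v(\xi_1,c_2)\geq\lambda$. Since $v$ is nonnegative and nondecreasing, $k\leq\lambda\,\mathbf{1}\{z_1<\xi_1\}$. By \eqref{eqn:parts},
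$$
  -\Rev(k)\leq\lambda\left(a_1+(C+a_2)F_1(\xi_1)\right)\leq\lambda(a_1+\eta)\leq\lambda(1-\eta)=\lambda-\delta.
$$
Then \eqref{eqn:lambda} gives $\Rev(w)\leq R_{12}$. The same holds if $v(c_1,\xi_2)\geq\lambda$.

Otherwise, convexity gives $v\leq\lambda$ on the triangle with vertices $c$, $(\xi_1,c_2)$ and $(c_1,\xi_2)$. Let $T$ be this triangle shrunk towards $c$ by the factor $\eta/2$. It depends only on $f_1$ and $f_2$. By convexity and $v(c)=0$, we have $v\leq\lambda\eta/2=\delta/2$ on $T$, so $w^-\geq\delta/2$ there. Thus $\delta\leq2\,\E[w^-]/\Pr(T)$, and \eqref{eqn:delta} gives \eqref{eqn:goal} with $K=2/\Pr(T)$.
\end{proof}

\section*{C. The Exact Threshold}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
Condition \eqref{eqn:exact} is equivalent to
\begin{equation}\label{eqn:exact2}
  \pi(r)+\int_r^\ell(1-a_2F_1)\leq R_1\quad\text{whenever }c_1\leq r<\ell\leq p_1.
\end{equation}
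Take $\ell=p_1$ and let $r\uparrow p_1$. Since $\pi'(p_1)=0$, the ratio in \eqref{eqn:exact} tends to $1/F_1(p_1)$. So the right side of \eqref{eqn:exact} is at least $c_2^{th_1}$.

\emph{Sufficiency.} If \eqref{eqn:exact} holds, then $c_2\geq c_2^{th_1}$, so $a_2F_1(s)=1$ for some $s\leq p_1$. Condition \eqref{eqn:exact2} with $\ell=s$ gives $H\leq R_1$ on $[c_1,s)$, and $H=\pi\leq R_1$ on $[s,d_1]$. Lemmas~\ref{lem:slice} and~\ref{lem:one} now show that the prices $p_1$ and $c_2$ are optimal.

\emph{Necessity.} Fix $c_1\leq r<\ell\leq p_1$ and a small $\varepsilon>0$. Besides the option of buying nothing, offer the allocations
$$
  (0,1)\text{ at }c_2+\varepsilon(\ell-r),\qquad
  (\varepsilon,1)\text{ at }c_2+\varepsilon\ell,\qquad
  (1,1)\text{ at }c_2+\varepsilon\ell+(1-\varepsilon)p_1.
$$
Among these three, the buyer prefers the first if $x<r$, the second if $r<x<p_1$, and the third if $x>p_1$. If every type bought, the revenue would be
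$$
  c_2+\varepsilon(\ell-r)+\varepsilon\pi(r)+(1-\varepsilon)R_1.
$$
Up to a null set, the buyer declines exactly when $y-c_2<\varepsilon(\ell-\max(x,r))^+$. Since $\E[(\ell-\max(x,r))^+]=\int_r^\ell F_1$, this event has probability $\varepsilon g_2(0)\int_r^\ell F_1+o(\varepsilon)$. Each such type has $x<p_1$, and so would have paid $c_2+O(\varepsilon)$. The revenue of the menu is therefore
$$
  c_2+R_1+\varepsilon\left[\pi(r)+\int_r^\ell(1-a_2F_1)-R_1\right]+o(\varepsilon).
$$
If the prices $p_1$ and $c_2$ are optimal, the bracket cannot be positive. This is \eqref{eqn:exact2}.

Finally, Theorem~\ref{thm:main}(a) and necessity show that the right side of \eqref{eqn:exact} is at most $c_2^*(c_1)$.
\end{proof}

\end{document}
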